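\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{array}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}

\title[Improving upper bounds for the lattice kissing number]{Improving
  upper bounds for the lattice kissing number by exploiting additive
  structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{52C17, 11H31, 90C05}


\begin{document}

\begin{abstract}
  The \textit{lattice kissing number of~$\R^n$} is the largest number
  of shortest nonzero vectors that a lattice in~$\R^n$ can have.
  For~$11 \leq n \leq 23$, the best known upper bounds come from the
  semidefinite programming bound for the kissing number, computed by
  Machado and Oliveira (2018) and Leijenhorst and de Laat (2024), or
  from the linear programming bound for antipodal codes. We prove two
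  inequalities for the inner products between shortest vectors and use
  them to improve the upper bound for the lattice kissing number in
  each of these thirteen dimensions. In dimension~16 the bound drops
  from~7320 to~5058, while the Barnes--Wall lattice has~4320 shortest
  vectors. The new bounds apply to lattices only.
\end{abstract}

\maketitle


\section{Introduction}

The \emph{kissing number}~$\tau_n$ is the largest size of a set of unit
vectors in~$\R^n$ in which~$x \cdot y \leq 1/2$ for any two distinct
elements~$x$, $y$. The shortest nonzero vectors of a lattice, called
its \emph{minimal vectors}, form such a set after scaling. The
\emph{lattice kissing number}~$\tau_n^*$ is the largest number of
minimal vectors of a lattice in~$\R^n$, so~$\tau_n^* \leq \tau_n$. It
was determined for~$n \leq 9$ by Watson~\cite{Watson1971}, and
for~$n = 24$ by Odlyzko and Sloane~\cite{OdlyzkoS1979} and
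Levenshtein~\cite{Levenshtein1979}. Dimension~10 is the subject of a
recent preprint~\cite{Dim10}. We consider the dimensions~11 through~23.

Two kinds of upper bounds are available in this range. The first is the
semidefinite programming bound for~$\tau_n$ of Bachoc and
Vallentin~\cite{BachocV2008}. It was evaluated with polynomials of
increasing degree by Mittelmann and Vallentin~\cite{MittelmannV2010},
Machado and Oliveira~\cite{MachadoO2018}, and Leijenhorst and de
Laat~\cite{LeijenhorstL2024}, whose values are the current records (see
Cohn~\cite{CohnTable}). The second is the linear programming bound of
Delsarte, Goethals, and Seidel~\cite{DelsarteGS1975, DelsarteGS1977}
for \emph{antipodal} sets, that is, sets closed under negation; see
Anstreicher~\cite{Anstreicher2002} and Shtrom~\cite{Shtrom2003}. To our
knowledge, the smaller of the two has so far been the best upper bound
for~$\tau_n^*$ when~$11 \leq n \leq 23$. Neither uses that a lattice is
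closed under addition.

We derive two linear constraints on the inner products between minimal
vectors from this closure. The first comes from sorting the pairs of
minimal vectors of a lattice~$\Lambda$ by the class of their sum
in~$\Lambda / 2\Lambda$. The second limits the number of minimal
vectors at an angle close to~$\pi/3$ from a given one. Added to the
linear programming bound, they improve the upper bound for~$\tau_n^*$
in every dimension from~11 to~23, by about~30\% in dimensions~15, 16,
and~17. The certificates are explicit polynomials of degree at most~8,
and they can be checked with a pocket calculator.

Our bounds are between~11\% and~31\% smaller than those of Machado and
Oliveira, but they are proved under a stronger hypothesis. We do
\emph{not} improve any upper bound for the unrestricted kissing
number~$\tau_n$.

The ingredients have a long history. Counting short vectors by their
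classes modulo~$2\Lambda$ is the basis of Conway's characterization of
the Leech lattice~\cite{Conway1969}, and reduction modulo~2 is also
used by Watson~\cite{Watson1971} and Martinet~\cite{Martinet2002}. The
work closest to ours is that of Zubrilina~\cite{Zubrilina2026}, who
added a count of this kind to the Cohn--Elkies linear program to
improve upper bounds for the \emph{density} of lattice packings. She
counts single lattice vectors in each class, whereas we count pairs of
minimal vectors. The idea of strengthening the linear programming bound
by limiting the number of points in a zone of the sphere goes back to
Odlyzko and Sloane~\cite{OdlyzkoS1979}.


\section{The linear programming bound}
\label{sec:lp-bound}

For~$m \geq 3$, let~$G_k^m$ be the monic Jacobi polynomial of
degree~$k$ with both parameters equal to~$(m-3)/2$. Thus~$G_0^m = 1$
and
\[
G_2^m(t) = t^2 - \frac{1}{m},\qquad
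G_4^m(t) = t^4 - \frac{6 t^2}{m+4} + \frac{3}{(m+2)(m+4)}.
\]
Schoenberg~\cite{Schoenberg1942} proved that
\begin{equation}
\label{eq:schoenberg}
\sum_{i,j=1}^r c_i c_j G_k^m(e_i \cdot e_j) \geq 0
\end{equation}
for all unit vectors~$e_1$, \dots,~$e_r \in \R^m$ and all real
numbers~$c_1$, \dots,~$c_r$. We shall need the following standard
expansions, in which~$G_k = G_k^n$:
\begin{equation}
\label{eq:expansions}
\begin{split}
t^2 &= G_2 + \frac{1}{n},\\
t^4 &= G_4 + \frac{6 G_2}{n+4} + \frac{3}{n(n+2)},\\
t^6 &= G_6 + \frac{15 G_4}{n+8} + \frac{45 G_2}{(n+4)(n+6)}
  + \frac{15}{n(n+2)(n+4)},\\
t^8 &= G_8 + \frac{28 G_6}{n+12} + \frac{210 G_4}{(n+8)(n+10)}
  + \frac{420 G_2}{(n+4)(n+6)(n+8)}\\
  &\qquad + \frac{105}{n(n+2)(n+4)(n+6)}.
\end{split}
\end{equation}

From now on~$n \geq 4$, and~$\Lambda \subseteq \R^n$ is a lattice whose
minimal vectors have length~1. Let~$S$ be the set of minimal vectors,
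let~$N = |S|$, and let
\[
\Omega = \{\, (x, y) \in S \times S : y \neq \pm x \,\}.
\]
The number~$N$ is even, and~$|x \cdot y| \leq 1/2$ for
all~$(x, y) \in \Omega$.

Let~$f = \sum_k f_k G_k^n$ be an even polynomial with~$f_k \geq 0$ for
all~$k > 0$. Summing~$f(x \cdot y)$ over~$S \times S$ and
applying~\eqref{eq:schoenberg} gives
\begin{equation}
\label{eq:delsarte}
f_0 N^2 \leq 2 f(1) N + \sum_{(x, y) \in \Omega} f(|x \cdot y|).
\end{equation}
If~$f_0 > 0$ and~$f \leq 0$ on~$[0, 1/2]$, then~$N \leq 2 f(1) / f_0$.
This is the linear programming bound for antipodal sets. For a lattice,
we will be able to control the sum in~\eqref{eq:delsarte} even when~$f$
is positive on part of~$[0, 1/2]$.


\section{Exploiting additive structure}
\label{sec:additive}

Define~$\omega\colon [0, 1/2] \to \R$ by~$\omega(0) = 2/n$,
$\omega(1/2) = 0$, and
\[
\omega(t) = \max\biggl\{0,\ 1 - \frac{(n-2) t^2}{1 + 2t}\biggr\}
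\qquad\text{for~$0 < t < 1/2$}.
\]
Next, set
\[
\eta(t) = 2n + 8 - (n-2)(t + 1/t)
\]
and define~$\gamma\colon [0, 1/2] \to \R$ by~$\gamma(0) = 0$,
$\gamma(1/2) = \max\{0, \eta(1/2)/2\}$, and
\[
\gamma(t) = \max\{0, \eta(t)\}\qquad\text{for~$0 < t < 1/2$}.
\]
For~$n \leq 26$ we have~$\gamma(1/2) = (26 - n)/4$. The jump
of~$\omega$ at~0 matters: it expresses that a lattice has room for many
more orthogonal pairs of minimal vectors than for pairs that are only
nearly orthogonal.

\begin{theorem}
\label{thm:inequalities}
The minimal vectors of~$\Lambda$ satisfy
\begin{equation}
\label{eq:classes}
\sum_{(x, y) \in \Omega} \omega(|x \cdot y|) \leq 8(n-1)(2^n - 1 - N/2)
\end{equation}
and
\begin{equation}
\label{eq:contacts}
\sum_{(x, y) \in \Omega} \gamma(|x \cdot y|) \leq 8(n^2 - 1) N.
\end{equation}
\end{theorem}

The proof is given in~\S\ref{sec:proof}. Both inequalities are
equalities for~$E_8$ and for the Leech lattice. In the Leech lattice,
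for example, each minimal vector has inner product~0 with~93150 minimal
vectors, $\pm 1/4$ with~94208, and~$\pm 1/2$ with~9200. For~$n = 24$ we
have~$\omega(0) = \omega(1/4) = 1/12$, $\gamma(1/4) = 0$,
and~$\gamma(1/2) = 1/2$, and indeed
\[
196560 \cdot \frac{93150 + 94208}{12} = 184\,(2^{24} - 1 - 98280)
\qquad\text{and}\qquad \frac{9200}{2} = 8\,(24^2 - 1).
\]

Theorem~\ref{thm:inequalities} leads to the following strengthening of
the linear programming bound.

\begin{theorem}
\label{thm:bound}
Let~$f = \sum_k f_k G_k^n$ be an even polynomial and let~$\mu$,
$\nu \geq 0$. Suppose that
\begin{itemize}
\item[(i)] $f_0 > 0$ and~$f_k \geq 0$ for all~$k > 0$;
\item[(ii)] $f(t) \leq \mu \omega(t) + \nu \gamma(t)$ for
  all~$t \in [0, 1/2]$.
\end{itemize}
Then~$N = \tau_n^*$ satisfies
\begin{equation}
\label{eq:quadratic}
f_0 N^2 \leq \bigl(2 f(1) - 4(n-1)\mu + 8(n^2-1)\nu\bigr) N
  + 8(n-1)(2^n - 1)\mu.
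\end{equation}
\end{theorem}

\begin{proof}
Take a lattice with~$\tau_n^*$ minimal vectors. By~(i),
inequality~\eqref{eq:delsarte} holds. By~(ii), the sum
in~\eqref{eq:delsarte} is at most~$\mu$ times the left-hand side
of~\eqref{eq:classes} plus~$\nu$ times the left-hand side
of~\eqref{eq:contacts}. Now apply Theorem~\ref{thm:inequalities}.
\end{proof}


\section{A proof of Theorem~\ref{thm:inequalities}}
\label{sec:proof}

We begin with~\eqref{eq:classes}. By a \emph{class} we mean a coset
of~$2\Lambda$ in~$\Lambda$; there are~$2^n - 1$ nonzero classes. If~$v$
and~$v'$ lie in the same class and~$v' \neq \pm v$, then~$v + v'$
and~$v - v'$ are nonzero vectors of~$2\Lambda$. Both have length at
least~2, and hence
\begin{equation}
\label{eq:same-class}
2 |v \cdot v'| \leq \|v\|^2 + \|v'\|^2 - 4.
\end{equation}

Assign each pair~$(x, y) \in \Omega$ to the class that contains
both~$x + y$ and~$x - y$. If~$t = |x \cdot y|$, then one of these two
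vectors, say~$v$, has squared length~$2 - 2t \in [1, 2]$, so the class
is nonzero. By~\eqref{eq:same-class}, every vector of the class other
than~$\pm v$ has squared length at least~$2 + 2t$. Thus~$2 - 2t$ is the
least squared length in the class. In particular, all pairs assigned to
one class have the same value of~$t$, which we call the \emph{type} of
the class.

\begin{lemma}
\label{lem:one-class}
The sum of~$\omega(|x \cdot y|)$ over the pairs assigned to any one
class is at most~$8(n-1)$.
\end{lemma}

\begin{proof}
We may assume that some pair is assigned to the class and that its
type~$t$ is less than~$1/2$.

Suppose first that~$t = 0$. By~\eqref{eq:same-class}, two distinct
vectors of squared length~2 in the class are opposite or orthogonal, so
there are at most~$2n$ such vectors. A pair~$(x, y)$ assigned to the
class is determined by~$(x + y, x - y)$, which consists of two of these
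vectors that are orthogonal. So there are at most~$2n(2n - 2)$ pairs.
Each contributes~$2/n$, for a total of at most~$8(n-1)$.

Now suppose that~$0 < t < 1/2$. The class then has exactly two shortest
vectors~$\pm v$. The four pairs~$(\pm x, \pm y)$ are assigned to the
same class, and in exactly one of them the first entry minus the second
equals~$v$. Hence the number of pairs assigned to the class is~$4|U|$,
where
\[
U = \{\, x + y : \text{$(x, y) \in \Omega$ and~$x - y = v$} \,\}.
\]
Replacing~$(x, y)$ by~$(-y, -x)$ shows that~$U = -U$, so we may
write~$U = \{\pm u_1, \ldots, \pm u_r\}$ with~$|U| = 2r$.

Each~$u_i$ lies in the class, is orthogonal to~$v$, and has squared
length~$2 + 2t$. By~\eqref{eq:same-class} we
have~$|u_i \cdot u_j| \leq 2t$ for~$i \neq j$. So the unit
vectors~$e_i = u_i / \|u_i\|$ lie in a space of dimension~$n - 1$ and
satisfy~$|e_i \cdot e_j| \leq \alpha$ for~$i \neq j$,
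where~$\alpha = t / (1 + t)$. The classical relative bound for systems
of lines now applies: by~\eqref{eq:schoenberg} for~$G_2^{n-1}$,
\[
\frac{r^2}{n-1} \leq \sum_{i,j=1}^r (e_i \cdot e_j)^2
  \leq r + r(r-1)\alpha^2.
\]
Rearranging, we get
\[
n - 1 \geq r\,\frac{1 - (n-1)\alpha^2}{1 - \alpha^2}
  = r \biggl(1 - \frac{(n-2) t^2}{1 + 2t}\biggr).
\]
Therefore the~$8r$ pairs contribute~$8 r \omega(t) \leq 8(n-1)$.
\end{proof}

By~\eqref{eq:same-class}, two minimal vectors in the same class are
equal or opposite, so the minimal vectors occupy exactly~$N/2$ nonzero
classes. A pair assigned to one of these classes
has~$|x \cdot y| = 1/2$ and contributes nothing to the sum
in~\eqref{eq:classes}. Applying Lemma~\ref{lem:one-class} to the
other~$2^n - 1 - N/2$ nonzero classes proves~\eqref{eq:classes}.

For~\eqref{eq:contacts} we need a bound for systems of vectors of
different lengths. When all lengths are equal, the next lemma is a
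bound of Delsarte, Goethals, and Seidel~\cite{DelsarteGS1975} for
systems of lines.

\begin{lemma}
\label{lem:lines}
Let~$m \geq 3$, let~$z_1$, \dots,~$z_r \in \R^m$, and
write~$q_i = \|z_i\|^2$. If~$|z_i \cdot z_j| \leq 1$ for all~$i \neq j$
and~$3 q_i^2 > m + 2$ for all~$i$, then
\[
\sum_{i=1}^r \frac{3 q_i^2 - m - 2}{q_i^2 - 1} \leq m(m+2).
\]
\end{lemma}

\begin{proof}
We use twice the following case of Acz\'el's inequality:
if~$A \geq B \geq 0$ and~$A' \geq B' \geq 0$, then
\begin{equation}
\label{eq:aczel}
A A' - B B' \geq \sqrt{A^2 - B^2}\, \sqrt{A'^2 - B'^2}.
\end{equation}
Indeed, both sides are nonnegative, and the square of the left-hand
side exceeds that of the right-hand side by~$(A B' - A' B)^2$.

Write~$p_{ij} = z_i \cdot z_j$ and
\[
d_i = q_i^4 - q_i^2,\qquad
h_i = \biggl(\frac{6 q_i^2}{m+4} - 1\biggr)^{1/2},\qquad
k_i = \biggl(\frac{3 q_i^4}{m(m+2)} - \frac{q_i^2}{m}\biggr)^{1/2}.
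\]
These are positive real numbers because~$3 q_i^2 > m + 2$.
Set~$\lambda_i = k_i / d_i$ and
\[
T = \sum_{i,j=1}^r \lambda_i \lambda_j (p_{ij}^4 - p_{ij}^2),\qquad
K = \sum_{i=1}^r \frac{k_i^2}{d_i}.
\]
The terms of~$T$ with~$i \neq j$ are nonpositive,
so~$T \leq \sum_i \lambda_i^2 d_i = K$.

To bound~$T$ from below, apply~\eqref{eq:schoenberg} for~$G_4^m$ to the
vectors~$z_i / \|z_i\|$ with~$c_i = \lambda_i q_i^2$. This gives
\[
T \geq \sum_{i,j=1}^r \lambda_i \lambda_j \biggl(
  \Bigl(\frac{6 q_i q_j}{m+4} - 1\Bigr) p_{ij}^2
  - \frac{3 q_i^2 q_j^2}{(m+2)(m+4)}\biggr).
\]
By~\eqref{eq:aczel} we have~$6 q_i q_j / (m+4) - 1 \geq h_i h_j$.
Substitute this, and then apply~\eqref{eq:schoenberg} for~$G_2^m$
with~$c_i = \lambda_i h_i q_i$, to get
\[
T \geq \sum_{i,j=1}^r \lambda_i \lambda_j \biggl(
  \frac{h_i q_i h_j q_j}{m}
  - \frac{3 q_i^2 q_j^2}{(m+2)(m+4)}\biggr).
\]
For~$i = j$ the expression in parentheses equals~$k_i^2$. So
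by~\eqref{eq:aczel} it is at least~$k_i k_j$ for all~$i$ and~$j$,
whence~$T \geq (\sum_i \lambda_i k_i)^2 = K^2$. It follows
that~$K \leq 1$, which is the assertion.
\end{proof}

Fix~$x \in S$. If~$y \in S$ and~$x \cdot y = 1/2$, then~$x - y$ is
another minimal vector whose inner product with~$x$ is~$1/2$. So these
vectors split into pairs~$\{y, x - y\}$. Form a set that contains one
vector from each such pair and all~$y \in S$
with~$0 < x \cdot y < 1/2$, and let~$Y$ consist of those of its
elements for which~$\eta(x \cdot y) > 0$. Since~$S = -S$, the
definition of~$\gamma$ gives
\begin{equation}
\label{eq:gamma-eta}
\sum_{y \in S \setminus \{\pm x\}} \gamma(|x \cdot y|)
  = 2 \sum_{y \in Y} \eta(x \cdot y).
\end{equation}

Take distinct~$y$, $y' \in Y$ and write~$t = x \cdot y$
and~$t' = x \cdot y'$. The equality~$y + y' = x$ would
force~$t = t' = 1/2$, so it is ruled out by the choice of~$Y$.
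Hence~$y + y' - x$ is a nonzero lattice vector. Its length is at
least~1, which means that~$y \cdot y' \geq t + t' - 1$. We also
have~$y \cdot y' \leq 1/2$, and so
\[
-(1-t)(1-t') \leq y \cdot y' - t t' \leq 1/2 - t t' \leq (1-t)(1-t'),
\]
where the last inequality amounts to~$(1 - 2t)(1 - 2t') \geq 0$.

For~$y \in Y$ with~$t = x \cdot y$, let~$z_y = (y - t x) / (1 - t)$.
These vectors are orthogonal to~$x$, and we have just shown
that~$|z_y \cdot z_{y'}| \leq 1$ for~$y \neq y'$. The squared length
of~$z_y$ is~$q = (1 + t)/(1 - t) > 1$, and
\[
\frac{3 q^2 - n - 1}{q^2 - 1}
  = \frac{3(1+t)^2 - (n+1)(1-t)^2}{4t} = \frac{\eta(t)}{4} > 0.
\]
So Lemma~\ref{lem:lines} applies with~$m = n - 1$ and
gives~$\sum_{y \in Y} \eta(x \cdot y) \leq 4(n^2 - 1)$. Inserting this
in~\eqref{eq:gamma-eta} and summing over~$x \in S$, we
obtain~\eqref{eq:contacts}. This completes the proof of
Theorem~\ref{thm:inequalities}.


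\section{Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
For~$n = 11$, \dots,~$23$, the lattice kissing number~$\tau_n^*$ is at
most the new upper bound listed in Table~\ref{tab:bounds}.
\end{theorem}

\begin{table}[t]
\begin{center}
{\small
\begin{tabular}{rrrrrrr}
 & & \multicolumn{3}{c}{\textsl{previous u.b.}} & & \\
$n$ & \textsl{l.b.} & \cite{MachadoO2018} & \cite{LeijenhorstL2024}
  & \textsl{antipodal} & \textsl{new u.b.} & \textsl{gain}\\
\hline
11 &   438 &    869 &    868 &    820 & \textbf{738}    & 10\%\\
12 &   756 &   1356 &   1355 &   1228 & \textbf{1070}   & 13\%\\
13 &   918 &   2066 &   2064 &   1866 & \textbf{1552}   & 17\%\\
14 &  1422 &   3177 &   3174 &   2940 & \textbf{2274}   & 23\%\\
15 &  2340 &   4858 &   4853 &   4962 & \textbf{3370}   & 31\%\\
16 &  4320 &   7332 &   7320 &   8160 & \textbf{5058}   & 31\%\\
17 &  5346 &  11014 &  10978 &  11478 & \textbf{7692}   & 30\%\\
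18 &  7398 &  16469 &  16406 &  16122 & \textbf{11836}  & 27\%\\
19 & 10668 &  24575 &  24417 &  22724 & \textbf{18398}  & 19\%\\
20 & 17400 &  36402 &  36195 &  32340 & \textbf{28860}  & 11\%\\
21 & 27720 &  53878 &  53524 &  46878 & \textbf{43934}  &  6\%\\
22 & 49896 &  81376 &  80810 &  70164 & \textbf{67150}  &  4\%\\
23 & 93150 & 123328 & 122351 & 111126 & \textbf{108672} &  2\%\\
\end{tabular}
}
\end{center}
\bigskip

\caption{Bounds for~$\tau_n^*$. The lower bounds (l.b.) are attained by
  lattices; see Conway and Sloane~\cite{ConwayS1999}. The upper bounds
  (u.b.) from~\cite{MachadoO2018} and~\cite{LeijenhorstL2024} hold
  for~$\tau_n$. The column ``antipodal'' gives the linear programming
  bound for antipodal sets~\cite{Anstreicher2002, Shtrom2003}, rounded
  down to an even integer. The gain is measured against the smallest of
  the three previous bounds.}
\label{tab:bounds}
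\end{table}

We obtain these bounds from Theorem~\ref{thm:bound} with two families
of polynomials, which we describe here and verify
in~\S\ref{sec:verify}.

For~$11 \leq n \leq 20$ we take~$\mu = 1$ and~$\nu = 0$. The polynomial
depends on one parameter~$s$, and it is built to agree with~$\omega$
at~0 and~$1/2$ and to be tangent to~$\omega$ at~$s$. Set
\[
a = s^2,\qquad
\ell_0 = 1 - \frac{(n-2) s^3}{(1 + 2s)^2},\qquad
\ell_1 = \frac{(n-2)(1 + s)}{(1 + 2s)^2},
\]
define~$\kappa$ and~$b$ by
\begin{equation}
\label{eq:kappa-b}
\kappa b = \frac{\ell_0 - 2/n}{a^2},\qquad
\kappa\,(1/4 - b) = \frac{\ell_1/4 - \ell_0}{(1/4 - a)^2},
\end{equation}
and let
\begin{equation}
\label{eq:first-family}
f(t) = \ell_0 - \ell_1 t^2 + \kappa\, (t^2 - a)^2 (t^2 - b).
\end{equation}
The values of~$s$ are in Table~\ref{tab:first}.

For~$21 \leq n \leq 23$ we take
\begin{equation}
\label{eq:second-family}
f(t) = t^2 (t^2 - a)^2 (t^2 - b),\qquad \mu = 0,\qquad
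\nu = \frac{4 f(1/2)}{26 - n},
\end{equation}
with~$a$ and~$b$ as in Table~\ref{tab:second}.

None of the new bounds meets the known lower bound. The gap is smallest
in dimensions~16 and~23, where the ratio of the two is about~$1.17$.
For fixed~$N$, inequalities~\eqref{eq:classes} and~\eqref{eq:contacts}
are linear in the distribution of inner products, so they can also be
added to the semidefinite programs
of~\cite{BachocV2008, MachadoO2018}. We have not carried out this
computation.


\section{Rigorous verification of results}
\label{sec:verify}

We now prove Theorem~\ref{thm:main} by checking the hypotheses of
Theorem~\ref{thm:bound}. All parameters are rational, and the
coefficients~$f_k$ are rational numbers obtained
from~\eqref{eq:expansions}. Condition~(ii) will follow from convexity,
so the only numerical facts needed are those recorded in
Tables~\ref{tab:first} and~\ref{tab:second}.

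\begin{table}[t]
\begin{center}
{\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{rrrrrrrrrr}
$n$ & $s$ & $\ell_0$ & $\ell_1$ & $\kappa$ & $b$ & $f_2 >$ & $f_0 >$
  & $f(1) <$ & $N <$\\
\hline
11 & 0.270 & 0.92530 &  4.8195 &  595.26 & 0.2350 & 33 & 1.29250 & 387.50 &   739.91\\
12 & 0.255 & 0.92728 &  5.5041 &  772.01 & 0.2330 & 36 & 1.23250 & 513.05 &  1070.08\\
13 & 0.244 & 0.92783 &  6.1803 &  941.50 & 0.2319 & 37 & 1.11126 & 634.35 &  1553.87\\
14 & 0.236 & 0.92720 &  6.8452 & 1094.47 & 0.2310 & 36 & 0.96075 & 744.57 &  2275.29\\
15 & 0.233 & 0.92349 &  7.4583 & 1170.65 & 0.2290 & 32 & 0.78162 & 800.69 &  3370.29\\
16 & 0.232 & 0.91843 &  8.0474 & 1209.16 & 0.2265 & 27 & 0.62370 & 830.19 &  5058.55\\
17 & 0.233 & 0.91171 &  8.6057 & 1207.15 & 0.2232 & 22 & 0.49126 & 830.99 &  7692.42\\
18 & 0.236 & 0.90294 &  9.1269 & 1167.12 & 0.2187 & 17 & 0.38474 & 804.90 & 11836.22\\
19 & 0.239 & 0.89376 &  9.6421 & 1129.73 & 0.2139 & 13 & 0.30400 & 780.77 & 18398.21\\
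20 & 0.242 & 0.88416 & 10.1514 & 1095.04 & 0.2088 & 10 & 0.24127 & 758.63 & 28861.97\\
\end{tabular}
}
\end{center}
\bigskip

\caption{Data for the polynomials~\eqref{eq:first-family}. The value
  of~$s$ is exact and determines the polynomial. The values
  of~$\ell_0$, $\ell_1$, $\kappa$, and~$b$ are rounded. The last four
  columns are bounds, in the direction shown, for the exact
  polynomial.}
\label{tab:first}
\end{table}

Let~$11 \leq n \leq 20$ and let~$f$ be given
by~\eqref{eq:first-family}. In every row of Table~\ref{tab:first} we
have
\begin{equation}
\label{eq:ranges}
\kappa > 0,\qquad a < 1/10,\qquad 1/5 < b < 1/4,\qquad
0 < \ell_0 < \ell_1 / 5.
\end{equation}
Write~$\sigma_1 = 2a + b$, $\sigma_2 = a^2 + 2ab$,
and~$\sigma_3 = a^2 b$. By~\eqref{eq:expansions} we have~$f_6 = \kappa$
and
\[
\begin{split}
f_4 &= \kappa \biggl(\frac{15}{n+8} - \sigma_1\biggr),\\
f_2 &= \kappa \biggl(\frac{45}{(n+4)(n+6)} - \frac{6\sigma_1}{n+4}
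  + \sigma_2\biggr) - \ell_1,\\
f_0 &= \kappa \biggl(\frac{15}{n(n+2)(n+4)} - \frac{3\sigma_1}{n(n+2)}
  + \frac{\sigma_2}{n} - \sigma_3\biggr) + \ell_0 - \frac{\ell_1}{n}.
\end{split}
\]
The coefficient~$f_4$ is positive because~$\sigma_1 < 9/20 < 15/28$,
and the table shows that~$f_2$ and~$f_0$ are positive. So~(i) holds.

For~(ii), note first that~\eqref{eq:kappa-b}
gives~$f(0) = 2/n = \omega(0)$ and~$f(1/2) = 0$. The identity
\[
(1 + 2t)\bigl(s^3 + (1+s) t^2\bigr) - (1 + 2s)^2 t^2
  = (t - s)^2 \bigl(2(1+s) t + s\bigr)
\]
shows that
\[
\ell_0 - \ell_1 t^2 \leq 1 - \frac{(n-2) t^2}{1 + 2t}
\qquad\text{for all~$t \geq 0$}.
\]
Hence~$f(t) \leq \ell_0 - \ell_1 t^2 \leq \omega(t)$
for~$0 < t \leq \sqrt{b}$. For the remaining values of~$t$, view~$f$ as
a cubic polynomial in~$c = t^2$. Its second
derivative~$\kappa(6c - 4a - 2b)$ is positive on~$[b, 1/4]$, so it is
convex there. At~$c = b$ it equals~$\ell_0 - \ell_1 b$, which is
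negative by~\eqref{eq:ranges}, and at~$c = 1/4$ it vanishes.
So~$f(t) \leq 0 \leq \omega(t)$ for~$\sqrt{b} \leq t \leq 1/2$,
and~(ii) holds.

Theorem~\ref{thm:bound} now shows that~$N = \tau_n^*$ satisfies
\[
f_0 N^2 - \bigl(2 f(1) - 4(n-1)\bigr) N - 8(n-1)(2^n - 1) \leq 0.
\]
This remains true when~$f_0$ and~$f(1)$ are replaced by their bounds
from Table~\ref{tab:first}. The resulting quadratic has exactly one
positive root, which is less than the last entry of the row.
For~$n = 16$, for instance, we get
\[
0.62370\, N^2 - 1600.38\, N - 7864200 \leq 0,
\]
so~$N < 5058.55$. Since~$N$ is an even integer, the bounds of
Table~\ref{tab:bounds} follow for~$11 \leq n \leq 20$.

\begin{table}[t]
\begin{center}
{\small
\begin{tabular}{rrrrrrrr}
$n$ & $a$ & $b$ & $f_4 >$ & $f_2 >$ & $10^6 f_0 >$ & $R <$ & $N <$\\
\hline
21 & 0.058 & 0.2122 & 0.09 & 0.005 & 54.15075 & 2.379127 &  43935.3\\
22 & 0.060 & 0.2203 & 0.07 & 0.004 & 35.94303 & 2.413603 &  67150.8\\
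23 & 0.062 & 0.2281 & 0.06 & 0.003 & 22.52746 & 2.448143 & 108673.8\\
\end{tabular}
}
\end{center}
\bigskip

\caption{Data for the polynomials~\eqref{eq:second-family}. The values
  of~$a$ and~$b$ are exact, and~$R$ is defined
  in~\eqref{eq:numerator}.}
\label{tab:second}
\end{table}

Finally, let~$21 \leq n \leq 23$ and let~$f$ be given
by~\eqref{eq:second-family}. With~$\sigma_1$, $\sigma_2$, $\sigma_3$
defined from~$a$ and~$b$ as before,
\[
f(t) = t^8 - \sigma_1 t^6 + \sigma_2 t^4 - \sigma_3 t^2.
\]
From~\eqref{eq:expansions} we get~$f_8 = 1$
and~$f_6 = 28/(n+12) - \sigma_1 > 0$, together with the lower bounds
for~$f_4$, $f_2$, and~$f_0$ in Table~\ref{tab:second}. So~(i) holds.

Since~$a < b < 1/4$, we have~$\nu > 0$, and~$f \leq 0 \leq \nu\gamma$
on~$[0, \sqrt{b}]$. The choice of~$\nu$
gives~$f(1/2) = \nu \gamma(1/2)$. It remains to
treat~$\sqrt{b} < t < 1/2$. In each of the three cases
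\[
(n-2)^2 (1 + b)^2 \leq (2n + 8)^2\, b,
\]
which says that~$\eta(\sqrt{b}) \geq 0$. On~$[\sqrt{b}, 1/2]$ the
function~$\eta$ is concave, and~$f$ is convex because it is a product
of nonnegative, increasing, convex functions. So~$f - \nu\eta$ is
convex on this interval. Its values at the endpoints
are~$-\nu \eta(\sqrt{b}) \leq 0$ and~$-\nu\eta(1/2)/2 \leq 0$.
Therefore~$f(t) \leq \nu\eta(t) \leq \nu\gamma(t)$
for~$\sqrt{b} < t < 1/2$, and~(ii) holds.

Theorem~\ref{thm:bound} gives~$\tau_n^* \leq R / f_0$, where
\begin{equation}
\label{eq:numerator}
R = 2 f(1) + \frac{32 (n^2 - 1)}{26 - n}\, f(1/2).
\end{equation}
The last column of Table~\ref{tab:second} bounds this quotient.
Rounding down to an even integer gives the three remaining entries of
Table~\ref{tab:bounds}, and Theorem~\ref{thm:main} is proved.


\end{document}
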